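# Shortest Routes and Tight Approximation for Motion Planning on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot has to reach a destination in a directed graph with $n$ vertices, some of which hold movable obstacles. A move takes the robot or an obstacle along an arc to an empty vertex. Wu and Grumbach studied the feasibility of this problem and left its optimization open. We first show that a plan with the minimum number of *robot* moves can be computed in polynomial time on every directed graph. The proof describes the routes of the robot by a counter on a dominator tree. We then turn to the *total* number of moves, for which the same algorithm is an $O(n)$-approximation. The exponent is optimal unless P = NP: for every fixed $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard, both on acyclic and on strongly biconnected directed graphs.

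## 1 Introduction

Graph motion planning with one robot was introduced by Papadimitriou, Raghavan, Sudan and Tamaki [PRST94]. A robot stands on a vertex $s$, some other vertices hold identical obstacles, and the robot must be brought to a vertex $t$. No two objects may share a vertex. On undirected graphs, they proved that minimizing the number of moves is NP-hard and gave an $O(\sqrt n)$-approximation. The optimum can be found in polynomial time on trees [PRST94, AP01], and the undirected problem is fixed-parameter tractable in the number of objects [DEGKR24].

One-way tracks and asymmetric communication links lead to the same problem on directed graphs (digraphs). Wu and Grumbach decided its feasibility in polynomial time, first on acyclic and strongly connected digraphs [WG09a] and then on all digraphs [WG09b]. When every object has a destination, feasibility is NP-complete [Neb20, Neb23, Neb24].

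The conclusion of [WG09a] leaves optimization on digraphs open, and expects it to be much harder than on graphs. The closest result we know is in that paper: its algorithm for acyclic digraphs also finds the least number of robot moves. This relies on the fact that, without cycles, an empty place can serve the robot only once.

In this paper we solve the optimization problem in two senses.

* The number of robot moves can be minimized exactly, in polynomial time, on every digraph (Theorem 17).
* The total number of moves can be approximated within $O(n)$ on every digraph (Corollary 18). Unless P = NP, it cannot be approximated within $n^{1-\varepsilon}$, even on acyclic or on strongly biconnected digraphs (Theorem 19).

Compared with the $O(\sqrt n)$ bound for graphs, the second result confirms the expectation of Wu and Grumbach.

Our method develops two ideas of [WG09a]. Their notion of the $t$-side of the robot is replaced by one based on dominators, which is fine enough to count moves. Their count of the empty vertices downstream of the robot is used to join strongly connected components.

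Section 2 gives an example and Section 3 fixes notation. Section 4 derives necessary conditions on a route inside one component, and Section 5 turns these conditions into plans. General digraphs are treated in Section 6, and hardness in Section 7.

## 2 A motivating example

Take a directed triangle $u\to v\to w\to u$, a two-way corridor $u\leftrightarrow x_1\leftrightarrow\dots\leftrightarrow x_k=t$, and $k$ sinks, each with an arc from $w$. The robot is on $u$, and the obstacles are on $x_1,\dots,x_k$.

The corridor has to be emptied through the triangle, where the robot is always in the way. It can nevertheless pump the obstacles out. While it visits $v$ and $w$, one obstacle follows it to $u$ and $v$. When the robot is back on $u$, that obstacle proceeds to a sink. The robot needs $k$ laps, hence $4k$ moves.

Now add a second path from $u$ to $v$, with $q$ empty inner vertices. Each lap of the triangle then removes $q+1$ obstacles, since $q$ of them can wait on the new path. Alternatively, the robot can take the new path once and let all obstacles pass.

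Thus an optimal route may repeat a cycle many times, and the number of repetitions depends on vertices that the robot never visits.

## 3 Preliminaries

Let $D=(V,E)$ be a digraph with $n$ vertices and no loops. We write $R(x)$ and $R_v(x)$ for the sets of vertices reachable from $x$ in $D$ and in $D-v$, including $x$ itself.

An empty vertex is said to hold a *hole*. A *configuration* $(v,X)$ consists of the position $v$ of the robot and the set $X$ of holes. The input configuration is $(s,H)$. A *plan* is a sequence of moves. A move of the robot is a *step*, and the walk of the robot is its *route*. *Time $i$* is the period between steps $i$ and $i+1$.

A move along $(x,y)$ carries a hole from $y$ to $x$. If the move is a step, it *uses* that hole. The position of a hole always reaches all its earlier positions.

The following observation is standard for identical objects (see [CDP08]).

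**Lemma 1.** *Let the robot be on $v$, and let a path of length $d$ in $D-v$ lead from an obstacle on $y$ to a hole on $x$. Then $d$ obstacle moves turn the hole set $X$ into $(X\setminus\{x\})\cup\{y\}$.*

*Proof.* Move the last obstacle of the path to $x$, the preceding one to the vertex that the last one occupied, and so on. ∎

We call this a *shift* of the hole from $x$ to $y$, of cost $d$, and regard all other holes as unmoved. A *schedule* is a sequence of shifts and steps, where a step costs 1. Every plan is a schedule, and every schedule gives a plan of the same cost.

**Lemma 2.**

1. *A route remains feasible, at no greater cost, if obstacles are replaced by holes, or if the vertices not reachable from the robot are deleted.*
2. *If a schedule never uses some hole, that hole may be replaced by an obstacle and its shifts omitted.*

*Proof.* (1) Imitate the plan, omitting each obstacle move whose tail is currently a hole or has been deleted. On the remaining vertices, the imitation always has a superset of the original holes. (2) The other shifts and the steps remain legal. ∎

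**Dominators.** Suppose that every vertex is reachable from $t$. A vertex $v$ *dominates* $x$ if every path from $t$ to $x$ contains $v$. Domination is the ancestor relation of a tree rooted at $t$, computable in polynomial time [LT79]. Note that the paths start at the *destination*. Let $T(v)$ be the subtree of $v$. A vertex is its own ancestor, and "higher" means closer to $t$. The definition gives three facts.

* **(D1)** An arc that enters $T(v)$ from outside has head $v$.
* **(D2)** If $x\in T(y)\setminus T(v)$, then $y$ reaches $x$ in $D-v$.
* **(D3)** If $x\in T(y)$, then $y$ reaches $x$, and every path from $y$ to $x$ lies in $(T(y)\setminus T(x))\cup\{x\}$.

A step $(v,w)$ is *up* if $w$ is an ancestor of $v$. It is *down* if $w\in T(v)$, in which case $w$ is a child of $v$ by (D1). With the robot on $v$, a hole is *trapped* if it lies in $T(v)$, and *free* otherwise.

We use two known results.

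**Theorem 3 ([Neb23, Neb24]).** *If one placement of labelled objects on a digraph can be reached from another, it can be reached with polynomially many moves.*

**Theorem 4 ([Knu77]).** *For a pushdown automaton with nonnegative integer costs on its transitions, the minimum cost of an accepting run can be computed in polynomial time. An optimal run can be output in time polynomial in the input and the length of the run.*

Theorem 4 is Knuth's algorithm applied to the usual context-free grammar of the automaton.

## 4 Structure of routes in a strongly connected component

In Sections 4 and 5, every vertex is reachable from $t$, and all walks of the robot lie in the strongly connected component $C$ of $t$. Holes may lie outside $C$.

A *chain* is a walk whose vertices are pairwise comparable in the dominator tree. Each of its steps is up or down. An up step traps the hole it uses. A down step frees the hole it uses, and also holes stored beside the route.

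**Definition 5.** Let $r_0\dots r_\ell$ be a chain starting from $(r_0,X)$. For a down step $j$, from $r_{j-1}$ to $r_j$, let $J_j$ be the longest interval of times ending with $j-1$ during which the robot is outside $T(r_j)$. Let $a_j$ be the highest vertex it occupies during $J_j$. Put

$$L_j=T(r_{j-1})\setminus\big(T(r_j)\cup\{r_{j-1}\}\big),\qquad S_j=\{x\in L_j: r_j\in R_{a_j}(x)\}.$$

Let $G_j=S_j\cup(X\cap L_j)$ if $0\in J_j$, and $G_j=S_j$ otherwise. The *counters* of the chain are

$$b_0=|X\cap T(r_0)|,\qquad b_j=\begin{cases}b_{j-1}+1&\text{if step $j$ is up,}\\ b_{j-1}-1-|G_j|&\text{if step $j$ is down.}\end{cases}$$

During $J_j$ the robot is on ancestors of $r_{j-1}$. In particular, the counters depend on $X$ only through $X\cap T(r_0)$. No vertex of the chain lies in $L_j$.

For a proper ancestor $y$ of $z$, put

$$A(y,z)=T(z)\cup R_z(y).$$

By (D2), this set equals $T(y)\cup R_z(y)$. It can only grow when $y$ is replaced by an ancestor or $z$ by a descendant, since $R_z(y)$ avoids $T(z)$.

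**Lemma 6.** *Let $W=r_0\dots r_\ell$ be a chain with lowest vertex $z$. Let $N$ be empty, or let $N=V\setminus A(y,z)$, where $y\ne z$ is an ancestor of all vertices of $W$. Consider any schedule from $(r_0,X)$.*

1. *If its route begins with $W$, then throughout time $\ell$ the set $T(r_\ell)\cup N$ contains at least $b_\ell+|X\cap N|$ holes.*
2. *If its route begins with $r_0\dots r_{\ell-1}$ and step $\ell$ of $W$ is down, then throughout time $\ell-1$ the set $T(r_\ell)$ contains at least $b_\ell+1$ holes.*

*Proof.* Say that step $j$ of $W$ *releases* the vertices of $T(r_{j-1})\setminus T(r_j)$. Let $K_i$ consist of those $x\in T(r_i)$ such that either no step after time $i$ releases $x$, or the first such step $j$ has $x\in S_j\cup\{r_{j-1}\}$. Then $r_i\in K_i$, $T(z)\subseteq K_i$, $K_i\cap N=\emptyset$ and $K_\ell=T(r_\ell)$.

**Claim.** No arc of $D-r_i$ enters $K_i\cup N$.

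*Proof of the Claim.* Let $(x',x)$ be an arc of $D-r_i$. If $x\in N$, then $x'\in N\cup T(z)$. So let $x\in K_i$. By (D1), $x'\in T(r_i)$. Suppose that $x'$ is first released by step $j>i$ and that $x'\ne r_{j-1}$. We must show that $x'$ reaches $r_j$ in $D-a_j$.

At times $i,\dots,j-1$ the robot is on ancestors of $x'$. These times therefore belong to $J_j$. So $a_j$ is an ancestor of $r_i$, and differs from $x$ and $x'$. If $x\in T(r_j)$, then $x=r_j$ by (D1), and we are done.

Otherwise $x$ is first released by a step $k$ with $i<k\le j$. The vertex $r_k$ is an ancestor of $r_j$. Hence $J_k\subseteq J_j$, and $a_j$ is an ancestor of $a_k$. Since $x\in K_i$, either $x=r_{k-1}$ or $x$ reaches $r_k$ in $D-a_k$. In the latter case the path stays in $T(a_k)\setminus\{a_k\}$ by (D1). In both cases $x$ reaches $r_k$ in $D-a_j$. Finally, $r_k$ reaches $r_j$ inside $T(r_k)$, which avoids $a_j$. This proves the Claim.

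Thus shifts at time $i$ cannot decrease the number of holes in $K_i\cup N$. Initially this number is

$$|X\cap N|+b_0-\sum_{j\text{ down}}|G_j\setminus S_j|,$$

because the steps that release vertices of $T(r_0)$ for the first time are exactly the down steps $j$ with $0\in J_j$.

At an up step $j$ we have $K_j\supseteq K_{j-1}$, and a hole arrives on $r_{j-1}$ from outside $K_{j-1}\cup N$. The number increases by at least one. At a down step we have $K_j=K_{j-1}\setminus(S_j\cup\{r_{j-1}\})$, and the number decreases by at most $|S_j|+1$. Summing gives (1).

For (2), take $N=\emptyset$ and stop before the last step. The set $K_{\ell-1}=T(r_\ell)\cup S_\ell\cup\{r_{\ell-1}\}$ then contains at least $b_\ell+1+|S_\ell|$ holes. ∎

Now let $P=r_0\dots r_{\ell+1}$ be a walk such that $r_0\dots r_\ell$ is a chain avoiding $t$. Write $v=r_\ell$ and $w=r_{\ell+1}$. Step $j$ is a *record* if $r_j$ is a proper ancestor of all earlier vertices. The last step is *sharp* if $\ell\ge1$ and $r_{\ell-1}\notin R_v(w)$, so that it cannot reuse the hole of the preceding step.

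We shall often use the following fact.

> **(F)** Suppose that the last step is sharp and step $\ell$ is up. Let $d$ be the child of $v$ with $r_{\ell-1}\in T(d)$. Then $R_v(w)\cap T(d)=\emptyset$, and $w$ reaches $v$ without meeting $T(d)$.

Indeed, if $R_v(w)$ met $T(d)$, it would contain $d$ by (D1), and then $r_{\ell-1}$ by (D3). The second assertion follows because $v,w\in C$.

**Definition 7.** A *requirement* is a pair $(A,\beta)$, and $X$ *meets* it if $|X\cap A|\ge\beta$. Let $z_j$ be the lowest of $r_0,\dots,r_j$. The requirements of $P$ are, in order:

* **(R1)** $(A(r_j,z_j),\,b_j)$ for each record step $j$;
* **(R2)** $(A(v,z_\ell),\,b_\ell+1)$, if $w\neq t$, the last step is sharp, and $v$ is the highest of $r_0,\dots,r_\ell$;
* **(R3)** $(R_v(w),\,1)$, if $w\ne t$ and $\ell=0$.

The sets in this list are nested and increasing.

**Lemma 8.** *If the robot can follow $P$ from $(r_0,X)$, then $X$ meets the requirements of $P$.*

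*Proof.* (R3) is clear. For (R1), let $A=A(r_j,z_j)$. By Lemma 6(1), just before step $j$ the set $T(r_{j-1})\cup(V\setminus A)$ contains at least $b_{j-1}+|X\setminus A|$ holes. There is another hole on $r_j$. Hence $|X\cap A|\ge b_{j-1}+1=b_j$.

For (R2), make the same count with $j=\ell$. Obstacles cannot leave $R_v(w)$ at time $\ell$, and step $\ell$ does not affect this set. So it already contains a hole just before step $\ell$. By (F), it lies in $A$ and avoids $T(r_{\ell-1})\cup\{v\}$. This gives one more hole. ∎

**Definition 9.** The walk $P$ is a *passage* from $(r_0,X)$ if $1\le b_j\le n$ for $1\le j\le\ell$, and one of the following holds:

* (i) $w=t$;
* (ii) $w$ is incomparable with some $r_j$;
* (iii) $P$ is a chain and $b_{\ell+1}\le0$.

A *plain passage* is a passage from $(r_0,\emptyset)$ in which $r_1,\dots,r_{\ell+1}$ all reach $t$ in $D-r_0$. Its *demand* is the largest number $\beta$ in its requirements. Let $\lambda_h(u,t)$ be the least total length of a sequence of plain passages, each of demand at most $h$, leading from $u$ to $t$. In particular, $\lambda_h(t,t)=0$.

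In cases (ii) and (iii), the last step is not up. A plain passage with $\ell\ge1$ starts with an up step and never re-enters $T(r_0)$. The sets in requirements (R1) and (R2) of a plain passage are all equal to $V$, and the set in (R3) contains $V\setminus T(r_0)$. Consequently:

> **(G)** If all holes of $(r_0,X)$ are free, then every plain passage from $r_0$ of demand at most $|X|$ is a passage from $(r_0,X)$ whose requirements are met.

**Proposition 10.** *Suppose that the robot can reach $t$ from $(u,X)$ in $k$ steps. Then $k\ge\lambda_{|X|}(u,t)$. If $u\ne t$, there is also a passage $P$ from $(u,X)$ to some vertex $w$, whose requirements $X$ meets, such that $k\ge|P|+\lambda_{|X|}(w,t)$.*

*Proof.* Stop the route on its first arrival at $t$. We prove the first assertion by induction on $k$, the case $u=t$ being trivial.

Discard the part of the route before the last visit to $u$, and let $X'$ be the hole set at that visit. Take the longest prefix $r_0\dots r_\ell$ that is a chain avoiding $t$ and whose counters $b_1,\dots,b_\ell$, computed for $\emptyset$, are positive. Append the next step.

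These counters, and the counter of a last step into $t$, are obtained from those for $X'$ by subtracting $|X'\cap T(u)|$, because no down step $j\le \ell$ has $0\in J_j$. By Lemmas 6 and 8, we have a plain passage of demand at most $|X'|=|X|$. Apply induction to the rest of the route.

For the second assertion, choose the prefix in the same way, but from the start of the route and with the counters for $X$. Apply Lemmas 6 and 8 to it, and the first assertion to the rest. ∎

## 5 Motion planning in a strongly connected component

We now show that these lower bounds are attained. Call a configuration *rich* if all proper ancestors of the robot's vertex are holes. Every configuration with the robot on $t$ is rich.

**Lemma 11.** *From a rich configuration, the robot can follow a shortest path to $t$ with at most two shifts per step.*

*Proof.* Let the path be $p_0\dots p_k$. We keep holes on the ancestors of $p_0$ that lie on the remaining path. If $p_{i+1}$ is a hole, step onto it.

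Otherwise $p_{i+1}$ is not an ancestor of $p_0$, so $p_i\notin T(p_{i+1})$ by (D1). Shift the hole on $t$ to $p_{i+1}$ along the remaining path, and make the step. Then shift the hole from $p_i$ back to $t$, using (D2). ∎

**Lemma 12.** *Let $P$ be a passage from $(r_0,X)$ whose requirements $X$ meets. Then the robot can follow $P$ until either the configuration is rich, or $P$ is completed and all holes are free.*

*Proof.* Let $W=r_0\dots r_\ell$ in case (ii), and $W=P$ otherwise. The *level* of a vertex is the number of distinct vertices of $W$ that dominate it. A *deepest* hole in a set is one of maximum level.

A hole is either *loose* or *pinned*. All holes start loose. A pinned hole stays where it is until the robot uses it, and then becomes loose again. To *pin a hole on $y$* means to shift it there and pin it. If $y$ is already a hole, we just pin that hole.

The *targets* are the heads of the record steps, in order, followed by $w$ if (R2) applies. A target is *served* once a hole has been pinned on it.

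At time $i$, with $u=r_i$ and $c=r_{i+1}$, apply the following rules in order.

1. If step $i$ was down and the next arrival at $r_{i-1}$ is by an up step, pin the hole on $r_{i-1}$.
2. If step $i+1$ is not up, pin a hole on $c$. Take a deepest loose hole of $T(c)$. If there is none, take as a *fallback* any loose hole of $R_u(c)$.
3. As long as possible, choose a down step $j$ of $W$ with $i\in J_j$ and an occupied $x\in S_j$ with $r_j\in R_u(x)$, and shift a deepest loose hole of $T(r_j)$ to $x$.
4. As long as the first unserved target $y$ is outside $T(u)$ and $R_u(y)$ contains a loose free hole, pin such a hole on $y$.
5. Shift every loose free hole of $T(c)$ to an occupied proper ancestor of $c$. We call these shifts *lifts*; they are legal by (D2). If no occupied proper ancestor is left, step to $c$ and stop, since the configuration is rich.
6. Step to $c$.

Rule 3 terminates, because each shift lowers the level of a hole.

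One situation needs an additional *early pin*. Suppose that $w\ne t$, the last step is sharp, and $v$ is not the highest of $r_0,\dots,r_\ell$. Let $\sigma$ be the last down step with head $v$, and let $p=r_{\sigma-1}$. From time $\sigma$ to time $\ell$ the robot stays in $T(v)$, so all record steps precede step $\sigma$.

* If $p\in R_v(w)$, then just after step $\sigma$ pin the hole left on $p$ on $w$.
* Otherwise $w$ reaches $v$ in $D-p$. Just before step $\sigma$, pin a deepest loose hole of $T(v)$ on $w$. Claim 1 below shows that one exists.

We verify by induction on time that all these operations are possible. Two observations about pinned holes will be used.

First, a hole pinned by rule 1, or on the head of a record step, remains on a proper ancestor of the robot until it is used. For rule 1 this follows from (D1). Second, if a hole is already pinned on $w$ when rule 3 is applied at time $j-1$, where $j\le\ell$ is a down step, then $w\notin T(r_j)$. This follows from (F), both for (R2) and for an early pin with $\sigma<j$.

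**Claim 1.** Let $j$ be a down step of $W$. Suppose that $T(r_j)$ contains a loose hole after rule 3 at time $j-1$. Then no hole in $L_j$ is moved during $J_j$, and all vertices of $G_j$ are holes just before step $j$. For $j\le\ell$, the supposition holds and rule 2 needs no fallback.

*Proof.* No loose hole enters $T(r_j)$ during $J_j$. Indeed, rule 3 lowers levels, lifts end on free positions, and the robot leaves holes only outside $T(r_j)$. So $T(r_j)$ contains a loose hole throughout $J_j$ up to the stated moment. Every deepest hole chosen in $J_j$ therefore comes from $T(r_j)$. The other operations move only free holes, whereas holes in $L_j$ are trapped.

Rule 3 fills $S_j$ when the robot is on $a_j$. If $0\in J_j$, the initial holes of $L_j$ also stay in place.

For $j\le\ell$, Lemma 6(2) gives at least $b_j+1\ge2$ holes in $T(r_j)$ throughout time $j-1$. Up to the end of rule 3, only the one on $r_j$ can be pinned. ∎

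**Claim 2.** At time $i\le\ell$, at most $b_i$ holes are trapped, not counting a hole pinned on the target $w$ of (R2). This holds as long as there has been no fallback and no early pin with $\sigma<\ell$.

*Proof.* The shifts under consideration do not increase the count. By rule 5 and the first observation, an up step increases it by one. By Claim 1, a down step $j$ decreases it by at least $1+|G_j|$, provided that the uncounted hole is not in $G_j$.

To check this, note that under (R2) we have $w\notin S_j$ by (F). Moreover, when $0\in J_j$, the vertices of $L_j$ lie in the robot's subtree until step $j$, so rule 4 has not pinned a hole there. ∎

**Claim 3.** The head of each record step is served before that step. Under (R2), $w$ is served before step $\ell$.

*Proof.* Suppose that this first fails at step $j$. Put $y=r_j$ and $z=z_j$. At every time $i<j$, some target remains unserved after rule 4.

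Let $y_i$ be the highest of $r_0,\dots,r_{i+1}$. If $r_i\ne y_i$, the first unserved target lies outside $T(r_i)$ and reaches all of $T(y_i)\setminus T(r_i)$ in $D-r_i$. This follows from (D2), together with (F) when the target is $w$. So in all cases $T(y_i)$ contains no loose free hole after rule 4.

It follows that there have been no lifts, and that every hole freed by a step was pinned at once. Thus every hole that is loose and free after rule 4 at time $j-1$ was free initially and has never moved.

No such hole lies in $A(y,z)$. It is outside $T(z)$, which is contained in $T(r_0)$. To exclude $R_z(y)$, consider the last visit to $z$ before step $j$. The first target left unserved at that time reaches $y$ in $D-z$, either along the route or by (F). Rule 4 therefore left no loose free hole in $R_z(y)$.

Hence $|X\cap A(y,z)|$ is at most the number of trapped or pinned holes after rule 4 at time $j-1$. By Claim 2, at most $b_{j-1}=b_j-1$ holes are trapped. If $j$ is a record step whose head is unserved, no hole is pinned, contrary to (R1). Otherwise $j=\ell$, the target $w$ is unserved, and only the hole on $v$ is pinned, contrary to (R2). ∎

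*Every step is possible.* Down steps $j\le\ell$ are covered by Claim 1, and record steps by Claim 3. The head of any other up step was visited before and was last left by a down step, by (D1). So rule 1 has provided its hole.

It remains to consider the last step when $w\ne t$. For $\ell=0$, (R3) provides a hole. If $\ell\ge1$ and the step is not sharp, the hole on $r_{\ell-1}$ is available to rule 2. If it is sharp, a hole is already pinned on $w$, by Claim 3 or by the early pin.

*All holes are free at the end.* Case (i) ends in a rich configuration. In the other cases we show that $T(w)\setminus\{w\}$ has no hole just before the last step. Rule 5 removes its free holes, so we may assume that $w$ is a child of $v$.

In case (ii), the robot has visited $T(d)$ for another child $d$ of $v$. At its last time there, all holes of $T(w)$ were free. Loose free holes never become trapped. No later step is $(v,d)$, so rule 3 puts no further hole in $T(w)$. Thus only the hole pinned on $w$ remains.

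In case (iii), (F) excludes both (R2) and an early pin with $\sigma<\ell$. Suppose that $T(w)$ still contains a loose hole after rule 3. Then there was no fallback. By Claim 1, at least $|G_{\ell+1}|+2$ holes are trapped. But Claim 2 and $b_{\ell+1}\le0$ bound this number by $b_\ell\le|G_{\ell+1}|+1$, a contradiction. ∎

**Theorem 13.** *Consider a walk of length $k$ from $u$ to $t$ that consists of a passage from $(u,X)$ whose requirements $X$ meets, followed by plain passages of demand at most $|X|$. In time polynomial in $n+k$, one can construct a schedule bringing the robot to $t$ with at most $k$ steps and cost $O(nk)$. The schedule starts from a subset of $X$, uses every hole of that subset, and shifts holes only to vertices of $C$.*

*Proof.* Apply Lemma 12 to the passages in turn, using (G). If a rich configuration occurs, finish by Lemma 11. Then remove all unused holes by Lemma 2(2). Every shift ends on a vertex that reaches $t$, hence in $C$.

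At most $k$ holes remain, and their uses divide their histories into at most $2k$ periods. We show that the shifts of one period cost $O(n)$.

A hole placed in $S_j$ by rule 3, with $j\le\ell$, stays there until it becomes free, by Claim 1. A hole placed in $S_{\ell+1}$ can be taken again by rule 3 only for some $j\le\ell$. Once free, a loose hole remains free until it is pinned or a rich configuration is reached. So a period contains at most two shifts by rule 3, one sequence of lifts, one pinning shift, and two shifts from Lemma 11.

Each shift costs less than $n$. By (D3), a lift from $x$ to $y$ costs at most $|T(y)|-|T(x)|$, so the entire sequence of lifts also costs less than $n$. ∎

## 6 Motion planning on general digraphs

Let $D$ be arbitrary. By Lemma 2 we may assume that $V=R(s)$. For any vertex $e$, Sections 4 and 5 apply to $D[R(e)]$ with root $e$, and define the numbers $\lambda_h(\cdot,e)$.

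Each component after the first can be prepared before the robot enters it. The first component competes with the later ones for holes, and the next definition accounts for this.

**Definition 14.** An *itinerary* consists of:

* vertices $s_i,e_i$ in components $C_i$, for $1\le i\le p$, where $s_1=s$, $e_p=t$, and each $(e_i,s_{i+1})$ is an arc leaving $C_i$;
* integers $h_1,\dots,h_p\in\{0,\dots,n\}$;
* if $s\ne e_1$, a passage $P$ from $(s,H)$ for the root $e_1$, ending at some vertex $w$.

If $s=e_1$, take $P$ to be empty, with no requirements, and $w=s$. The *length* of the itinerary is

$$|P|+\lambda_{h_1}(w,e_1)+\sum_{i=2}^p\big(1+\lambda_{h_i}(s_i,e_i)\big).$$

Its *rows* are $(\emptyset,0)$, the requirements of $P$, and $(V,h_1)$. Its *columns* are $(\emptyset,0)$, followed by

$$\Big(R(s_i),\ \sum_{j\ge i}(h_j+1)\Big),\qquad i=p,p-1,\dots,2.$$

The itinerary is *valid* if $|H\cap(A\cup B)|\ge\beta+\gamma$ for every row $(A,\beta)$ and every column $(B,\gamma)$.

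In both lists the sets are nested and increasing.

**Proposition 15.** *The robot can reach $t$ in at most $k$ steps iff there is a valid itinerary of length at most $k$. Such an itinerary yields a plan with at most $k$ steps and $O(nk)$ moves.*

*Proof.* **"Only if" part.** Let $s_i$ and $e_i$ be the first and last vertices of the route in its $i$-th component. For $i\ge2$, let $Q_i\subseteq H$ be the initial positions of the holes used by steps with head in $C_i$. Then $Q_i\subseteq R(s_i)$.

Holes travel against the arcs, so a hole used for one component cannot be used for a later one. Thus the sets $Q_i$ are disjoint, and the part of the route in $C_1$ uses only holes of $X=H\setminus\bigcup_{i\ge2} Q_i$. Put $h_1=|X|$ and $h_i=|Q_i|-1$ for $i\ge2$.

The hole used to enter $C_i$ is never used again. By Lemma 2 and Proposition 10, the robot makes at least $\lambda_{h_i}(s_i,e_i)$ steps inside $C_i$.

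If $s\ne e_1$, the same results give a passage $P$ from $(s,X)$ whose requirements $X$ meets, with at least $|P|+\lambda_{h_1}(w,e_1)$ steps made in $C_1$. Every $Q_i$ is reachable from $e_1$ in $D-s$, so $X\cap T(s)=H\cap T(s)$. Hence $P$ is a passage from $(s,H)$ with the same requirements.

The disjoint sets $X$ and $\bigcup Q_i$ meet the rows and the columns respectively. The itinerary is therefore valid.

**"If" part.** For each positive integer $j$ up to the largest number in a row, create a slot accepting the holes of $H\cap A$, where $(A,\beta)$ is the first row with $\beta\ge j$. For each $i\ge2$, create $h_i+1$ slots accepting the holes of $H\cap R(s_i)$.

Given a set of slots, take the last row $(A,\beta)$ and the last column $(B,\gamma)$ involved, using $(\emptyset,0)$ if there is none. The set has at most $\beta+\gamma$ slots, and together they accept $H\cap(A\cup B)$. By validity and Hall's theorem, all slots can be assigned distinct holes.

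We obtain disjoint sets $Q_i\subseteq H\cap R(s_i)$ of size $h_i+1$ such that $X=H\setminus\bigcup Q_i$ meets all rows. If $s\ne e_1$, then as above $P$ is a passage from $(s,X)$ with unchanged requirements. Theorem 13 brings the robot to $e_1$.

For $i\ge2$, consider the configuration with the robot on $s_i$ and holes on $h_i$ of its proper ancestors in the tree rooted at $e_i$, or on all of them if there are fewer. Its holes are free, and in the second case it is rich. By (G) and Theorem 13, or by Lemma 11, it has a schedule to $e_i$ with at most $\lambda_{h_i}(s_i,e_i)$ steps. Let $Y_i\subseteq C_i$ consist of $s_i$ and the initial positions of the holes that this schedule uses.

With the robot on $e_{i-1}$, fill $Y_i$ from $Q_i$, leaving in place any holes of $Q_i$ already on $Y_i$. This is possible because every vertex of $C_i$ reaches $Q_i$ without meeting $e_{i-1}$. Then step to $s_i$ and run the schedule.

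Treat all holes that are never used as obstacles. The schedules do not interfere: when $C_i$ is processed, the holes for earlier components lie in those components, and the holes for later ones lie in $R(s_{i+1})$. The total cost is $O(nk)$, since $\sum_i|Y_i|\le k$. Lemma 2(1) gives a plan from $(s,H)$. ∎

Validity compares every row with every column. To search for a shortest valid itinerary, we need a test with little memory. It comes from the familiar monotonicity of row minima in Monge matrices (see [AKMSW87]).

**Lemma 16.** *Let the rows be $(A_i,\beta_i)$ for $0\le i\le m$, and the columns $(B_j,\gamma_j)$ for $0\le j\le q$. Put $F(i,j)=|H\cap(A_i\cup B_j)|-\beta_i-\gamma_j$. Then $F\ge0$ everywhere iff there are indices $0=j_{-1}\le j_0\le\dots\le j_m\le j_{m+1}=q$ such that*

$$F(i,j)\ge F(i,j_i)\ge0\qquad\text{for }0\le i\le m,\quad j_{i-1}\le j\le j_{i+1}.$$

*Proof.* Since the sets are nested, for $j\le j'$ the difference $F(i,j')-F(i,j)$ is nonincreasing in $i$.

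**"Only if" part.** Let $j_i$ be the largest index at which row $i$ is minimal. The preceding property gives $j_i\le j_{i+1}$.

**"If" part.** We show by induction on $i$ that $F(i,j)\ge F(i,j_i)$ for all $j\le j_i$. Only the case $j<j_{i-1}$ needs proof, and there

$$F(i,j_{i-1})-F(i,j)\le F(i-1,j_{i-1})-F(i-1,j)\le0.$$

So $F(i,j)\ge F(i,j_{i-1})\ge F(i,j_i)$. The indices $j\ge j_i$ are treated symmetrically, by downward induction on $i$. ∎

We next describe two pushdown automata.

**The passage automaton.** Fix a root and a starting configuration. The automaton guesses a passage one step at a time, at cost 1 per step. Its state holds the current, previous, highest and lowest vertices, and the counter. It also holds the highest vertex $a$ occupied since the robot was last strictly below its current vertex, or since the start if it never was. Initially $a=r_0$. The stack maintains $a$ as follows.

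* On an up step from $u$ to $y$, push $(u,a)$ and set $a=y$.
* On a down step $j$ to $c$, the current value of $a$ is $a_j$. After updating the counter, if the top of the stack is $(c,a')$, pop it and replace $a$ by the higher of $a$ and $a'$.

This is correct because, on a down step to $c$, the top entry is the one pushed when the robot last left $T(c)$. All later entries were popped as the robot descended through their vertices. The stack is empty exactly when $0\in J_j$.

The automaton can therefore compute every counter, recognize the three endings of a passage, and list its requirements. Each requirement is described by a constant number of vertices and an integer at most $n+1$. The automaton has polynomial size.

**The itinerary automaton.** Fix $e_1$. This automaton generates the rows by running the passage automaton. It then guesses $h_1$ and pays $\lambda_{h_1}(w,e_1)$.

It generates the columns from $t$ backwards, without using the stack. The current column is described by $s_i$ and a number at most $n$; larger numbers are invalid. A new column is obtained by guessing $s_i,e_i,h_i$ as in Definition 14, at cost $1+\lambda_{h_i}(s_i,e_i)$.

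The two lists are interleaved according to Lemma 16. The state holds the current column and the two latest rows, each with a guessed value $F(i,j_i)\in\{0,\dots,n\}$. After generating row $i$, the automaton advances from column $j_{i-1}$ to a column $j_i$ of its choice. On all these columns it checks that the stored rows are at least their guessed values, and on column $j_i$ it checks equality for row $i$.

After the last row, it checks the remaining columns against that row. It accepts if $(e_1,s_2)$ is an arc leaving $C_1$, or if $p=1$ and $e_1=t$.

> **Algorithm SRD$(D,s,t,H)$** (shortest route on a digraph)
>
> 1. Delete the vertices not reachable from $s$.
> 2. For all $e$ and $h\le n$, find a shortest plain passage of demand at most $h$ between each pair of vertices in the component of $e$. Use Theorem 4 and the passage automaton, restricted as in Definition 9. Obtain the values $\lambda_h(u,e)$ by a shortest-path computation.
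> 3. For each $e_1$ in the component of $s$, find the minimum cost of an accepting run of the itinerary automaton.
> 4. If there is no accepting run, report that $t$ cannot be reached. Otherwise convert a cheapest run into a plan by Proposition 15.

**Theorem 17.** *On every digraph, SRD runs in polynomial time. If the robot can reach $t$, it returns a plan with the minimum possible number $k$ of robot moves, and with $O(nk)$ moves in total.*

*Proof.* By Lemma 16, the accepting runs describe exactly the valid itineraries of finite length, and their costs are the lengths. Correctness and the bound on moves follow from Proposition 15.

There are polynomially many automata, each of polynomial size, so Theorem 4 computes $k$ in polynomial time. By Theorem 3, $k$ is polynomially bounded. We output only the selected run and the plain passages it needs, whose total length is $O(k+1)$. The constructions of Theorem 13 and Proposition 15 then take polynomial time. ∎

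Every plan has at least $k$ moves. This gives the following consequence.

**Corollary 18.** *The minimum total number of moves can be approximated within a factor $O(n)$, in polynomial time, on every digraph.*

## 7 Hardness on acyclic and strongly biconnected digraphs

Following [WG09a], a digraph is *strongly biconnected* if it is strongly connected and its underlying graph is biconnected.

**Theorem 19.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate the minimum total number of moves within $n^{1-\varepsilon}$. This holds on acyclic digraphs, and also on strongly biconnected digraphs.*

*Proof.* We reduce from three-dimensional matching [Kar72]. We are given $m$ triples in $\{1,\dots,q\}\times Y\times Z$, where $Y,Z$ are disjoint sets of size $q$. The question is whether $q$ of the triples are pairwise disjoint. We may assume that every element occurs in a triple, so $q\le m$. Let $M=(96m^2)^{\lceil1/\varepsilon\rceil}$.

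Take vertices $s=v_0,v_1,\dots,v_q=t$, and *pockets* $(c,j)$ for $c\in Y\cup Z$ and $1\le j\le M$. For each triple $(i,y,z)$, add a path from $v_{i-1}$ to $v_i$ with $3M$ new inner vertices. For $1\le j\le M$, its $j$-th inner vertex has an arc to $(y,j)$, and its $(M+j)$-th has an arc to $(z,j)$. The obstacles occupy exactly the first $2M$ inner vertices of each path. This digraph is acyclic.

For the second version, add an empty *return path* with $M$ vertices. Add arcs from $t$ and from every pocket to its first vertex, and from its last vertex to $s$. This digraph can be built from a cycle through $v_0,\dots,v_q$ and the return path by successively adding directed paths with distinct ends. Such a digraph is strongly biconnected [WG09a, Theorem 8]. In both versions, $n\le8mM$.

Suppose that there are $q$ disjoint triples. Move the obstacles on their paths into the pockets, and let the robot walk to $t$. This takes $2qM+q(3M+1)\le6mM$ moves.

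Suppose that there are not, and consider any plan, stopped on the first arrival at $t$. After its last visit to $s$, the robot traverses the paths of $q$ triples, one for each $i$. These triples cover at most $2q-1$ elements of $Y\cup Z$.

Objects cannot overtake each other on a path. So each of the $2qM$ obstacles initially on these paths has left the interior of its path, either into a pocket or through the last $M$ inner vertices. At most $(2q-1)M$ of them stay in the pocket they entered. Hence at least $M$ obstacles either cross those last $M$ vertices or pass from a pocket to the return path.

An obstacle of the first kind makes at least $M$ moves. Order those of the second kind by their first entry to the return path, latest first. The $j$-th makes at least $\min(j,M)$ moves, because $j-1$ others enter behind it. The plan therefore has at least $1+2+\dots+M>M^2/2$ moves.

When a matching exists, an $n^{1-\varepsilon}$-approximation returns a plan with at most

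$$(8mM)^{1-\varepsilon}\cdot6mM\le48m^2M^{2-\varepsilon}\le M^2/2$$

moves. It thus decides the matching instance. ∎

## 8 Conclusion

On directed graphs, the travel of the robot can be minimized exactly in polynomial time. For the total number of moves, the best polynomial-time approximation ratio is linear in $n$, up to a factor $n^{\varepsilon}$, unless P = NP. The hardness comes from the obstacles: in the instances of Theorem 19, all paths from $s$ to $t$ have the same length.

We have not optimized the running time of SRD, whose degree is large. It would be useful to know whether the stack can be avoided. The instances of Theorem 19 are not planar in general, and we leave the approximation ratio on planar digraphs open.
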